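# Mixtures of Logits Cannot Be Learned From Polynomially Many Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a mixture of $k$ multinomial logits on $n$ items can be learned to accuracy $\varepsilon$ from $\mathrm{poly}(n,k,1/\varepsilon)$ choices on adaptively selected slates. We prove that it cannot. With $M=\min\{n,k,1/\varepsilon\}$, every learner needs $M^{\Omega(\log M)}$ queries, even with slates of any size and unlimited computation. The bound holds for small integer weights, for identity testing, and when each answer ranks a constant number of items. The proof rests on exact linear relations between logit models, which let polynomially many components conceal an interaction among logarithmically many items. For $k=1/\varepsilon=n$, the exponent is optimal up to a constant factor. The construction also rules out polynomial regret bounds for assortment bandits with mixed logit customers.

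## 1 Introduction

Recommender systems and online stores repeatedly show a slate of items and record which one is picked. The multinomial logit explains these choices by giving each item a weight. One weight vector rarely describes a whole population, so it is common to use a mixture of logits, with one component per type of user. Such mixtures approximate every random utility model (McFadden & Train, 2000).

Learning a mixture can mean two things. *Parameter recovery* asks for the components, and needs assumptions because different mixtures can produce the same choices. *Prediction* asks only for the choice probabilities on every slate. We study prediction, which is always well posed and is what a system needs in order to compare slates.

A single logit can be learned from nearly linearly many queries (Chierichetti et al., 2026). Chierichetti et al. (2018) and Tang (2020) treat two components and leave larger mixtures open. A mixture has only $O(nk)$ parameters, so one could hope for a polynomial number of queries in general, at least if computation is free.

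In this work, we show that no such learner exists. We construct quasi-polynomially many mixtures of polynomial size. Each differs noticeably from a common reference on some slate, yet no slate is informative about more than a few of them.

## 2 Preliminaries

### 2.1 Setting

A *slate* is a nonempty set $S\subseteq[n]$. For a vector $w$, write $w(S)=\sum_{l\in S}w_l$. A *$k$-mixture* is a probability distribution $Q$ on at most $k$ vectors $w\in(0,\infty)^n$. Its choice probabilities are
$$\pi_Q(i|S)=\sum_w Q(w)\frac{w_i}{w(S)},\qquad i\in S.$$
The *distance* between two choice models is $\max_S \mathrm{TV}(\pi(\cdot|S),\pi'(\cdot|S))$. We write $\log$ for the base-two logarithm.

A *query of depth $t$* submits a slate $S$. A fresh $w\sim Q$ is drawn, and the items of $S$ receive independent exponential clocks with rates $w_l$. The answer lists the first $h=\min\{t,|S|\}$ items to ring. Given $w$, the list $(i_1,\dots,i_h)$ has probability
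$$\prod_{u=1}^{h}\frac{w_{i_u}}{w(S)-w_{i_1}-\dots-w_{i_{u-1}}}.\tag{1}$$
We write $\pi_Q^t(\cdot|S)$ for the law of the answer. Depth one is the usual choice query, and larger depths only help the learner.

A *learner* makes at most $q$ adaptive queries. For every $k$-mixture $Q$, it must output a model within distance $\varepsilon$ of $\pi_Q$ with probability at least $2/3$. The output need not be a mixture.

### 2.2 Related Work: Learning Choice Models

For $k=1$, Chierichetti et al. (2026) show that $\Theta(n\log n/\varepsilon^2)$ choice queries are necessary and sufficient. Chierichetti et al. (2018) recover a uniform mixture of two logits from $O(n)$ queries that return exact probabilities. Tang (2020) allows a known non-uniform mixing weight, assuming identifiability and comparable choice probabilities. Oh & Shah (2014) handle more components under structural conditions, using several comparisons from the same component. Algorithms for general random utility models need no assumptions, but use exponentially many queries (Chierichetti et al., 2024).

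**Limitations.** To our knowledge, no published lower bound excludes a polynomial learner for mixtures of logits.

- **Polynomial bounds.** The query lower bounds for one or two components are polynomial in $n$ and $1/\varepsilon$.
- **Small slates.** Some pairs of models agree on all small slates (Ammar et al., 2014; Chierichetti et al., 2024). This forces the learner to use large slates, but not to use many of them.
- **Other models.** Superpolynomial bounds are known for mixtures of Mallows models under local queries (Liu & Moitra, 2018), and for mixtures of product distributions under statistical queries (Chen & Moitra, 2019). Both the components and the queries differ from ours.

### 2.3 Learning With Polynomially Many Queries

These works leave the following question unanswered.

> Can every mixture of $k$ logits on $n$ items be learned to accuracy $\varepsilon$ from $\mathrm{poly}(n,k,1/\varepsilon)$ adaptive queries?

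Our main result answers it in the negative.

**Theorem 2.1.** *There are absolute constants $c,c_0>0$ such that the following holds. Let $M=\min\{n,k,1/\varepsilon\}$ and $t\ge1$, with $\log M\ge c_0t$. Every learner using queries of depth $t$ needs*
$$q\ \ge\ M^{\,c\log M/t^2}.$$
*This remains true if all weights are integers between $1$ and $\log M$, and the task is only to distinguish one known $k$-mixture from the $k$-mixtures at distance more than $2\varepsilon$ from it.*

The bound is superpolynomial whenever $t=o(\sqrt{\log M})$. Some restriction on $t$ is necessary, since $O(n/\varepsilon^2)$ complete rankings suffice by Hoeffding's inequality and a union bound.

**Contributions.**

- We find exact linear relations between logits with a controlled sign pattern, and use them to prove Theorem 2.1 (Sections 3 and 4).
- We extend the lower bound to weights in $[1,2]$ and to regret minimization. We also verify that its exponent has the right order (Section 5).

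## 3 Motivating Invisible Measures

A classical way to defeat a query algorithm is to hide a parity on a secret set $A$ of $d$ coordinates (Blum et al., 1994). We first explain why this does not directly work for logits.

Fix a base weight $\beta$ and describe a logit by its integer deviation $a$, so that $w_l=\beta+a_l$. All measures below are signed and finitely supported, with norm $\|\mu\|=\sum_a|\mu(a)|$. For $a\in\mathbb Z^d$, define
$$\partial a=\bigotimes_{l=1}^d(\delta_{a_l}-\delta_0),$$
and let $\mathbf 2=(2,\dots,2)$.

Placed on the coordinates $A$, the measure $\partial\mathbf 2$ affects only slates that contain all of $A$. We would like to add a small multiple of it to a reference mixture. However, half of its atoms are negative, and most of these have about $d/2$ nonzero entries. A reference that absorbs them for every $A$ needs $n^{\Omega(d)}$ components, so the resulting lower bound is only polynomial in $k$.

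Product distributions avoid this difficulty because a fair coin is already a mixture of two biased coins. An exponential clock is not a nontrivial mixture of exponential clocks.

**Linear relations between logits.** The law $\pi^t_Q$ is linear in $Q$. Moreover, (1) depends only on $w(S)$ and on at most $t$ individual weights. This motivates a definition.

**Definition 3.1.** A measure $\mu$ on $\mathbb Z^d$ is *$t$-invisible* if
$$\sum_a\mu(a)\,g\big((a_l)_{l\in I},\,a(C)\big)=0$$
for all $I,C\subseteq[d]$ with $|I|\le t$ and all functions $g$.

A $t$-invisible measure has total mass zero, and adding it to a mixture changes no answer law of depth $t$. Also, $\mu$ is $0$-invisible exactly when the Laurent polynomial $\sum_a\mu(a)z^{a(C)}$ vanishes for every $C$.

**Lemma 3.2.** *Take $t+1$ measures that are $0$-invisible, on disjoint sets of coordinates, and a point mass on the remaining coordinates. Their product is $t$-invisible.*

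*Proof.* One of the $t+1$ sets misses $I$. Fix all coordinates outside that set. Then $g$ depends only on a subset sum within the set, so summing over its coordinates gives zero. ∎

Measures with vanishing projections are known in discrete tomography as switching components, where they are also studied through polynomial divisibility (Hajdu & Tijdeman, 2001). Our additional requirement concerns signs: all negative mass must end up on sparse vectors.

## 4 Lower Bound Analysis

### 4.1 A relation on four items

For an integer vector $a$, let $a^+=\sum_l\max\{a_l,0\}$ and $a^-=\sum_l\max\{-a_l,0\}$. A *block* is a list $b$ of at most four nonzero integers such that:

1. $b^-\le2$;
2. at most one entry exceeds $2$;
3. if there are four entries, one of them is $\pm2$.

A block with four entries is *full*. Deleting entries from a block gives a block. So does appending a $2$ to a block that is not full.

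**Proposition 4.1.** *For every full block $b$, there is an integer-valued, $0$-invisible measure $\mu_b$ on $\mathbb Z^4$ such that:*

1. *$\mu_b(b)\ge1$, and $\mu_b(a)\ge0$ whenever $a$ has no zero entry;*
2. *$\|\mu_b\|\le144$;*
3. *for every $a$ in its support, the nonzero entries of $a$ form a block and $a^+\le b^+$.*

The proof is in Appendix A.1. It uses the fact that $(1,1,-2)$ and $(-1,-1,2)$ give opposite values of $\prod_l(z^{a_l}-1)$. A term of either sign can therefore be cancelled by adding positive mass. For example, $b=(2,2,2,2)$ gives
$$\mu_b=\partial(2,2,2,2)+\partial(1,1,-2,6)+2\,\partial(1,1,-2,5)+2\,\partial(-1,-1,2,3)+\partial(-1,-1,2,2).$$

### 4.2 Going beyond four items

Proposition 4.1 removes negative mass from one vector and creates negative mass only on sparser vectors. Its third property allows us to repeat the operation.

**Proposition 4.2.** *For all $d,t\ge1$, there is an integer-valued measure $\zeta$ on $\{-2,\dots,2d\}^d$ such that:*

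1. *$\zeta-\partial\mathbf 2$ is $t$-invisible;*
2. *$\zeta(a)\ge0$ whenever $a$ has more than $4t+3$ nonzero entries;*
3. *$\|\zeta\|\le2^{16td}$.*

See Appendix A.2 for the proof. The sparsity $4t+3$ does not depend on $d$, which keeps the reference mixture small. The norm is only exponential in $d$, which allows $d$ of order $\log n$. No entry falls below $-2$, which allows a constant base weight.

### 4.3 The hard mixtures

Fix integers $3\le d\le m<n$ and $\beta\ge3$. Let $\Omega$ be the set of deviations in $\{-2,\dots,2d\}^n$ that vanish outside $[m]$ and have at most $4t+3$ nonzero entries. For a $d$-subset $A$ of $[m]$, let $\zeta_A$ be $\zeta$ placed on the coordinates $A$, with zero deviation elsewhere. Define
$$Q_0=\mathrm{Uniform}(\Omega),\qquad Q_A=Q_0+\kappa\,\zeta_A,\qquad \kappa=\frac{2^{-16td}}{|\Omega|}.$$
We abbreviate their choice models to $\pi_0$ and $\pi_A$, and set
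$$K=(3md)^{7t}\,2^{16td}\,(8\beta)^d.$$

**Proposition 4.3.** *These measures have the following properties.*

1. *$Q_0$ and every $Q_A$ are $K$-mixtures, with integer weights in $[\beta-2,\beta+2d]$.*
2. *On the slate $S=A\cup\{n\}$, we have $(-1)^d\big(\pi_A(n|S)-\pi_0(n|S)\big)>2/K$.*
3. *For every slate $S$, we have $\pi^t_A(\cdot|S)=\pi^t_0(\cdot|S)$ unless $A\subseteq S$, and*
$$\sum_A\mathrm{TV}\big(\pi^t_A(\cdot|S),\pi^t_0(\cdot|S)\big)\le1.$$

The proof is in Appendix A.3. The last inequality explains why large slates do not help. A large slate contains many candidates $A$, but the signal from each one shrinks in proportion.

**Proposition 4.4.** *Suppose a test accepts $Q_0$ with probability at least $2/3$, and each $Q_A$ with probability at most $1/3$. Then it needs at least $\frac13\binom md$ queries of depth $t$. So does every learner with $k\ge K$ and $\varepsilon\le1/K$.*

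Theorem 2.1 follows by choosing $m$ and $d$. Both steps are given in Appendix A.4.

## 5 Restricting the Weights and the Slates

The results of this section are proved in Appendices A.5 and A.6.

**Comparable weights.** Positive results often assume that no item is much more attractive than another. This assumption does not restore polynomial learnability.

**Corollary 5.1.** *For fixed $t$, learning requires $M^{\Omega(\log M/\log\log M)}$ queries even when all weights lie in $[1,2]$.*

**Assortment bandits.** Let item $n$ be a no-purchase option that is always present. In each of $T$ rounds, a seller offers at most $d$ other items, observes the choice, and earns $1$ if there is a purchase. Regret is measured against the best fixed assortment. For a single logit whose no-purchase weight is the largest, regret $\tilde O(\sqrt{nT})$ is achievable (Agrawal et al., 2019).

**Corollary 5.2.** *Let $n$ be large, and let $d$ be the largest odd integer at most $\log n$. For every seller and every*
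$$T\le\tfrac12\binom{n-1}{d}=n^{(1-o(1))\log n},$$
*some mixture of at most $n^{28}$ logits forces expected regret at least $T/n^{28}$. In particular, no seller guarantees regret $\mathrm{poly}(n,k)\,T^{1-\gamma}$ for a fixed $\gamma>0$.*

**Tightness.** We include the following upper bound to show that the exponent in Theorem 2.1 has the right order.

**Proposition 5.3.** *There is a learner that uses $k^{O(1)}n^{O(\log(n/\varepsilon))}$ queries of depth one.*

Consequently, when $k$ and $1/\varepsilon$ are fixed positive powers of $n$, the query complexity is $n^{\Theta(\log n)}$ at every constant depth.

## 6 Conclusion

Mixtures of logits have polynomially many parameters, but cannot be learned, tested or optimized from polynomially many choices. A population in which each type deviates from a base logit on at most seven items can conceal an interaction among logarithmically many items.

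Our lower bound is superpolynomial only when $k$ and $1/\varepsilon$ both grow. It does not determine the complexity at constant accuracy, and it does not cover queries that return exact probabilities. The learner of Proposition 5.3 takes exponential time, so running time is also a separate question.

## References

- Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.
- Ammar, A., Oh, S., Shah, D., and Voloch, L. What's your choice? Learning the mixed multi-nomial logit model. *SIGMETRICS*, 2014.
- Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. Learning functions represented as multiplicity automata. *JACM*, 2000.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
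- Chen, S. and Moitra, A. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. *STOC*, 2019.
- Chierichetti, F., Kumar, R., and Tomkins, A. Learning a mixture of two multinomial logits. *ICML*, 2018.
- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
- Even, G., Goldreich, O., Luby, M., Nisan, N., and Veličković, B. Approximations of general independent distributions. *STOC*, 1992.
- Hajdu, L. and Tijdeman, R. Algebraic aspects of discrete tomography. *J. Reine Angew. Math.*, 2001.
- Liu, A. and Moitra, A. Efficiently learning mixtures of Mallows models. *FOCS*, 2018.
- McFadden, D. and Train, K. Mixed MNL models for discrete response. *J. Applied Econometrics*, 2000.
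- Oh, S. and Shah, D. Learning mixed multinomial logit model from ordinal data. *NeurIPS*, 2014.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- Tang, W. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.

## A PROOFS

### A.1 Proof of Proposition 4.1

For $v\in\mathbb Z^4$ and $C\subseteq[4]$, the product form of $\partial v$ gives
$$\sum_a(\partial v)(a)\,z^{a(C)}=\begin{cases}\prod_{l=1}^4(z^{v_l}-1)&\text{if }C=[4],\\ 0&\text{otherwise.}\end{cases}\tag{2}$$
Let $\Theta(z)=(z-1)^2(z^{-2}-1)$, and note that
$$(z^{-1}-1)^2(z^2-1)=-\Theta(z).\tag{3}$$
Define
$$P(z)=\frac{\prod_{l=1}^4(z^{b_l}-1)}{\Theta(z)}.$$

We divide factor by factor.

- One entry of $b$ is $\pm2$. Its factor divided by $z^{-2}-1$ is $1$ or $-z^2$.
- At least two other entries lie in $\{\pm1,\pm2\}$. Dividing each of these two factors by $z-1$ leaves an integer Laurent polynomial whose coefficients have $\ell_1$ norm at most $2$.
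- The last factor has $\ell_1$ norm $2$ and vanishes at $z=1$.

Hence $P=\sum_xp_xz^x$ has integer coefficients, $\sum_x|p_x|\le8$, and $P(1)=0$.

The extreme exponents of the numerator are $-b^-$ and $b^+$, and those of $\Theta$ are $-2$ and $2$. The exponents of $P$ therefore lie between $2-b^-\ge0$ and $b^+-2$. Since $P(1)=0$,
$$P(z)=\sum_{x=1}^{b^+-2}p_x(z^x-1).$$

Let $v^x=(-1,-1,2,x)$ if $p_x>0$, and $v^x=(1,1,-2,x)$ otherwise. Set
$$\mu_b=\partial b+\sum_{x=1}^{b^+-2}|p_x|\,\partial v^x.$$
By (3), in both cases $|p_x|\prod_l(z^{v^x_l}-1)=-p_x\Theta(z)(z^x-1)$. By (2), the polynomial of $\mu_b$ at $C=[4]$ is $\Theta P-\Theta P=0$, and it vanishes at every other $C$. Thus $\mu_b$ is $0$-invisible.

On vectors with no zero entry, $\mu_b$ equals $\delta_b+\sum_x|p_x|\delta_{v^x}$, which gives property 1. Property 2 follows from $\|\mu_b\|\le16(1+8)$. Each $v^x$ is a full block with $(v^x)^+=2+x\le b^+$. Every other atom arises from $b$ or some $v^x$ by setting entries to zero, which gives property 3. ∎

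### A.2 Proof of Proposition 4.2

Call $a\in\mathbb Z^d$ *admissible* if $a^+\le2d$ and its nonzero entries can be partitioned into $t+1$ possibly empty blocks and a remainder consisting of $2$'s. Admissible vectors lie in $\{-2,\dots,2d\}^d$. All atoms of $\partial\mathbf 2$ are admissible, with empty blocks.

**One step.** Let $a$ be admissible with $s\ge4t+4$ nonzero entries. Move $2$'s from the remainder into the blocks until all are full. This is possible because $s\ge4(t+1)$. Call the resulting blocks $b^1,\dots,b^{t+1}$, and set
$$\nu_a=\mu_{b^1}\otimes\dots\otimes\mu_{b^{t+1}}\otimes\delta_{\mathrm{rest}}.$$
Each $\mu_{b^j}$ acts on the coordinates of its block, and $\delta_{\mathrm{rest}}$ fixes all other coordinates at their values in $a$.

This measure is integer-valued, and it is $t$-invisible by Lemma 3.2. By Proposition 4.1, it has norm at most $144^{t+1}$, all its atoms are admissible, and $\nu_a(a)\ge1$. An atom with at least $s$ nonzero entries has no zero in any block, so its mass is nonnegative.

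**Iteration.** Start from $\zeta=\partial\mathbf 2$. For each $s$ from $d$ down to $4t+4$, replace $\zeta$ by
$$\zeta+\sum_a|\zeta(a)|\,\nu_a,$$
where the sum is over vectors $a$ with exactly $s$ nonzero entries and $\zeta(a)<0$.

Every round adds a $t$-invisible measure, and preserves integrality and admissibility. By induction, after round $s$ the measure is nonnegative on all vectors with at least $s$ nonzero entries. Each round multiplies the norm by at most $1+144^{t+1}$, so at the end
$$\|\zeta\|\le2^d(1+144^{t+1})^d\le256^{(t+1)d}\le2^{16td}.\qquad∎$$

### A.3 Proof of Proposition 4.3

**Property 1.** The measure $\zeta$ has total mass zero, because both $\partial\mathbf 2$ and $\zeta-\partial\mathbf 2$ do. Every negative atom of $\kappa\zeta_A$ lies in $\Omega$ and has absolute mass at most $\kappa\|\zeta\|\le1/|\Omega|$. Hence $Q_A$ is a probability distribution.

Since $\zeta$ is integer-valued, it has at most $2^{16td}$ atoms. Listing the positions and values of the nonzero entries gives
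$$|\Omega|\le\big(1+m(2d+2)\big)^{4t+3}\le(3md)^{7t}.$$
The number of components is therefore at most $|\Omega|+2^{16td}\le K$. The same bound gives $\kappa\ge(8\beta)^d/K$.

For the other two properties, invisibility lets us replace $\zeta$ by $\partial\mathbf 2$ when computing answer probabilities.

**Property 2.** Let $S=A\cup\{n\}$. Using $1/w(S)=\int_0^\infty e^{-xw(S)}dx$ and the Beta integral,
$$(-1)^d\big(\pi_A(n|S)-\pi_0(n|S)\big)
=\kappa\beta\int_0^\infty e^{-\beta(d+1)x}(1-e^{-2x})^d\,dx
=\frac{\kappa\beta\,2^d\,d!}{\prod_{j=0}^d\big(\beta(d+1)+2j\big)}.$$
Each factor in the denominator is at most $2\beta(d+1)$. Also $(d+1)^d\le e^dd!$, and $2(d+1)\le2^d$ for $d\ge3$. The expression is therefore at least
$$\frac{\kappa}{2(d+1)(e\beta)^d}\ \ge\ \frac{\kappa}{(6\beta)^d}\ \ge\ \frac{(4/3)^d}{K}\ >\ \frac2K.$$

**Property 3.** If some $l\in A$ is outside $S$, then (1) does not depend on $a_l$. The factor $\delta_2-\delta_0$ at that coordinate makes the difference zero.

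Now let $A\subseteq S$, and put $s=|S|$ and $h=\min\{t,s\}$. Under weights $w$, a list $(i_1,\dots,i_h)$ with item set $I$ has probability
$$\int_{0<x_1<\dots<x_h}\ \prod_{u=1}^hw_{i_u}e^{-w_{i_u}x_u}\prod_{l\in S\setminus I}e^{-w_lx_h}\,dx.$$
The integrand has one factor per item. Integrating against $\partial\mathbf 2$ replaces the factor of each item of $A$ by the difference of its values at weights $\beta+2$ and $\beta$. Relative to the value at weight $\beta$, this difference has absolute value

- $|(1+2/\beta)e^{-2x_u}-1|\le1$ for a listed item;
- $1-e^{-2x_h}\le2x_h$ for an unlisted item.

Summing over lists gives
$$\mathrm{TV}\big(\pi^t_A(\cdot|S),\pi^t_0(\cdot|S)\big)\le\kappa\,\mathbb E\big[(2X)^{|A\setminus I|}\big].$$
Here the expectation is over $s$ independent clocks of rate $\beta$, the set $I$ contains the first $h$ to ring, and $X$ is the $h$-th ringing time.

For any $I$, exactly $\binom h{d-j}\binom{s-h}j$ of the $d$-subsets of $S$ have $j$ elements outside $I$. Thus
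$$\sum_A\mathrm{TV}\big(\pi^t_A(\cdot|S),\pi^t_0(\cdot|S)\big)\le\kappa\sum_{j=0}^d\binom h{d-j}\binom{s-h}{j}\mathbb E(2X)^j.\tag{4}$$
The time $X$ is a sum of $h$ independent exponentials, each of rate at least $\beta(s-h+1)$. Comparison with a Gamma variable gives
$$\mathbb EX^j\le\frac{j!\binom{h+j-1}{j}}{\big(\beta(s-h+1)\big)^j}.$$
Since $j!\binom{s-h}j\le(s-h+1)^j$ and $\beta\ge3$,
$$\binom{s-h}j\mathbb E(2X)^j\le\binom{h+j-1}j\Big(\frac23\Big)^j\le3^h.$$
The last step bounds one term of the series for $(1-2/3)^{-h}$ by the whole series. Hence (4) is at most $\kappa\,2^h3^h\le\kappa\,6^t\le1$. ∎

### A.4 Proofs of Proposition 4.4 and Theorem 2.1

**The testing bound.** Let $\mathbb P_0$ and $\mathbb P_A$ be the laws of the transcript, including the internal randomness, of a test making $q$ queries $S_1,\dots,S_q$. Run both experiments with the same internal randomness, and couple each pair of answers maximally until they first differ. This gives
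$$\mathrm{TV}(\mathbb P_0,\mathbb P_A)\le\mathbb E_0\sum_{u=1}^q\mathrm{TV}\big(\pi_A^t(\cdot|S_u),\pi_0^t(\cdot|S_u)\big).$$
The left side is at least $1/3$ for every $A$. Summing over $A$ and applying Proposition 4.3 yields $\frac13\binom md\le q$.

A learner with $k\ge K$ and $\varepsilon\le1/K$ gives such a test: accept if its output is within $\varepsilon$ of $\pi_0$. This works because every $\pi_A$ is more than $2\varepsilon$ away from $\pi_0$. Proposition 4.4 follows.

**The parameters.** Put $x=(\log M)/t\ge c_0$, and choose
$$\beta=3,\qquad m=\lfloor2^{x/30}\rfloor,\qquad d=\lfloor x/50\rfloor.$$
For a large enough $c_0$, we have $d\ge3$, $3d\le\sqrt m$ and $m<n$. Then
$$K\le m^{14t}\,2^{21td}\le M^{14/30+21/50}\le M,$$
so $k\ge K$ and $\varepsilon\le1/K$. The weights are integers between $1$ and $2d+3\le\log M$. Finally,
$$q\ge\tfrac13\binom md\ge\tfrac13m^{d/2}\ge2^{cx^2}=M^{c\log M/t^2}$$
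for an absolute constant $c>0$. ∎

### A.5 Proofs of the corollaries

**Corollary 5.1.** Keep $x$ and $m$ as above. Take $d=\lfloor x/(50\log\log M)\rfloor$ and $\beta=2d+4$. All weights lie in $[2d+2,4d+4]$, and dividing them by $2d+2$ changes no answer law.

For large $M$, we have $d\ge3$ and $8\beta\le\log M$. Hence $K\le M^{14/30+16/50+1/50}\le M$. Proposition 4.4 gives $q\ge\frac13m^{d/2}=M^{\Omega(\log M/\log\log M)}$. ∎

**Corollary 5.2.** Take $t=1$, $\beta=3$ and $m=n-1$, so that $K\le n^{28}$ for large $n$. Under $Q_0$, all assortments of size $d$ have the same purchase probability by symmetry, and smaller assortments do no better.

Under $Q_A$, every feasible assortment other than $A$ has the same answer law as under $Q_0$. Since $d$ is odd, property 2 of Proposition 4.3 shows that the purchase probability of $A$ rises by more than $2/K$. So every other assortment has gap more than $2/K$.

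Under $Q_0$ the seller offers at most $T$ assortments. Some $d$-set $A$ is therefore offered with probability at most $T/\binom{n-1}d\le1/2$. The experiments under $Q_0$ and $Q_A$ coincide until $A$ is offered. Under $Q_A$, the seller thus never offers $A$ with probability at least $1/2$, and its expected regret is at least $T/K$.

At the largest allowed $T$, the quantity $T^\gamma$ exceeds every polynomial in $n$. This proves the last claim. ∎

### A.6 Proof of Proposition 5.3

The proof combines truncated inclusion–exclusion (Even et al., 1992), a log-determinant potential (as in Srinivas et al., 2010), and a growing table of prefixes (as in Beimel et al., 2000).

Assume $n\ge2$ and $\varepsilon\le1$, and put $\eta=\varepsilon/(6n^2)$. Fix an item $i$. Draw $w\sim Q$ and clocks $X_1,\dots,X_n$ with rates $w$. For $U\subseteq[n]\setminus\{i\}$, define
$$y_l=\mathbb 1[X_l>X_i],\qquad\chi_U=\prod_{l\in U}y_l.$$
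Then $\mathbb E\chi_U=\pi_Q(i|U\cup\{i\})$ and $\chi_U\chi_{U'}=\chi_{U\cup U'}$. Inner products between these variables can therefore be estimated by queries. In this section, norms are $L^2$ norms for random variables and Euclidean norms for vectors.

**Step 1: approximate dimension.** Let $\Lambda=2\ln(1/\eta)$, $D=\lceil17(\Lambda+1)\rceil$ and $R=kn^D$. We show that every $\chi_U$ is within $\eta$ of a fixed space $V$ of dimension at most $R$.

Given $(w,X_i)$, the events $\{y_l=0\}$ for $l\ne i$ are independent, with probabilities $\theta_l=1-e^{-w_lX_i}$. Partition the probability space into at most $kn$ cells according to $w$ and $\lfloor\sum_{l\ne i}\theta_l\rfloor$. Each $\theta_l$ increases with $X_i$, so $\lambda=\sum_{l\in U}\theta_l$ varies by less than $1$ within a cell. Let $V$ be spanned by the variables $\mathbb 1_{\mathrm{cell}}\,\chi_S$ with $|S|<D$.

On a cell where $\lambda\ge\Lambda$ throughout, approximate $\chi_U$ by zero. The conditional squared error is at most $e^{-\Lambda}=\eta^2$.

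On any other cell, $\lambda\le\Lambda+1$ throughout. Put $N=\sum_{l\in U}(1-y_l)$ and use $\sum_{j<D}(-1)^j\binom Nj$, which has degree less than $D$ in $y$. By the Bonferroni inequalities, the error is at most $\binom ND$. Grouping pairs of $D$-subsets by their union gives
$$\mathbb E\Big[\tbinom ND^2\,\Big|\,w,X_i\Big]\le\sum_{s\ge D}\frac{(3\lambda)^s}{s!}\le\sum_{s\ge D}2^{-s}\le\eta^2.$$

**Step 2: few new directions.** For a family $F$ of sets, define
$$\rho_F(U)=\min_{c\in\mathbb R^F}\Big\{\Big\|\chi_U-\sum_{S\in F}c_S\chi_S\Big\|^2+\eta^2\|c\|^2\Big\}.$$
This can only decrease as $F$ grows. Suppose that $U_1,\dots,U_L$ satisfy $\rho_j:=\rho_{\{U_1,\dots,U_{j-1}\}}(U_j)>7\eta^2$ for all $j$. We claim that
$$L<H:=2R\ln(2/\eta^2).$$

Let $G$ be the Gram matrix of the $\chi_{U_j}$. Successive Schur complements give
$$\ln\det(\mathrm{Id}+G/\eta^2)=\sum_j\ln(1+\rho_j/\eta^2)>2L.$$
The eigenvalues of $G$ sum to at most $L$. By Step 1, those after the largest $R$ sum to at most $L\eta^2$. The log-determinant is therefore at most $R\ln(1+L/(R\eta^2))+L$. With $x=L/R$, we obtain
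$$x<\ln(1+x/\eta^2)\le\ln(2/\eta^2)+x/2,$$
which proves the claim.

**Step 3: checking a prediction.** The learner keeps a family $F$, initially $\{\emptyset\}$, whose size will stay at most $f=nH$. It holds estimates of $\mathbb E\chi_{S\cup S'}$ and $\mathbb E\chi_{S\cup S'\cup\{l\}}$ for all $S,S'\in F$ and $l\ne i$. Assume for now that these are accurate to $\tau=\eta^2/(4f)$.

Let $U=\{l_1<\dots<l_s\}$, with prefixes $U^j=\{l_1,\dots,l_j\}$. Let $c_0$ be the unit vector at $\emptyset$. For $c_1,\dots,c_s\in\mathbb R^F$, put $p_j=\sum_Sc_{j,S}\chi_S$, so that $p_0=1$, and define
$$J(c)=\sum_{j=1}^s\|p_j-y_{l_j}p_{j-1}\|^2+2\eta^2\sum_{j=0}^s\|c_j\|^2.$$
Let $\hat J$ be the same quadratic function computed from the estimates. Then
$$|\hat J(c)-J(c)|\le\tau\sum_{j=1}^s\big(\|c_j\|_1+\|c_{j-1}\|_1\big)^2\le\eta^2\sum_{j=0}^s\|c_j\|^2.\tag{5}$$
The learner *accepts* $U$ if some $c$ has $\hat J(c)\le28n\eta^2$. It then predicts $\mathbb E\chi_U$ by its estimate of $\mathbb Ep_s$.

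*Accepted predictions are accurate.* By (5),
$$\sum_j\|p_j-y_{l_j}p_{j-1}\|^2+\eta^2\sum_j\|c_j\|^2\le28n\eta^2.$$
Multiplication by $y_l$ is a contraction. Telescoping and Cauchy–Schwarz give $\|p_s-\chi_U\|\le\sqrt{28}\,n\eta$. Estimating $\mathbb Ep_s$ adds error at most $\tau\sqrt{28nf}$. The total error is at most $6n\eta=\varepsilon/n$.

*A rejection reveals a new direction.* Suppose that $\rho_F(U^j)\le7\eta^2$ for all $j\ge1$. Take the minimizers $c_j$ and let $r_j=\|p_j-\chi_{U^j}\|$, with $r_0=0$. Then $\|p_j-y_{l_j}p_{j-1}\|\le r_j+r_{j-1}$, and (5) gives
$$\hat J(c)\le4\sum_{j=1}^s\big(r_j^2+\eta^2\|c_j\|^2\big)+3\eta^2\le28n\eta^2,$$
since $s\le n-1$. Thus a rejected set has a prefix with $\rho_F>7\eta^2$.

**Step 4: the learner.** While some $U$ is rejected, add all its prefixes to $F$, and abort if $H$ updates are reached. If the estimates are accurate, choosing one offending prefix per update gives a sequence as in Step 2. The loop then ends after fewer than $H$ updates, with $|F|\le nH$ and every $U$ accepted.

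Run this for each item $i$. On every slate, the predicted vector is within $\varepsilon$ of the truth in $\ell_1$. A nearest probability vector is within $2\varepsilon$ in $\ell_1$, hence within $\varepsilon$ in total variation.

At most $n^2f^2$ probabilities are ever estimated. Estimate each one when it is first needed, from $O(\tau^{-2}\ln(nf))$ fresh queries. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $2/3$. The number of queries is
$$O\big(n^2f^4\eta^{-4}\ln(nf)\big)=k^{O(1)}n^{O(\log(n/\varepsilon))}.\qquad∎$$
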